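\documentclass[11pt, hidelinks]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\inner}[2]{\left\langle {#1}, {#2} \right\rangle}

\begin{document}
\title{A Short Proof of Inexactly Smooth Convex Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Zoll and Grimmer's interpolation theorem for inexactly smooth convex functions, with their hypotheses and their exact constant $c_L\in[1,2]$. Inexact smoothness is equivalent to a single inequality along chords. This inequality passes from the line to any dimension by concavity, and then to a convex envelope by maximality. The proof uses no conjugate functions, subdifferential calculus, or integration, and it allows infinitely many observations. The bound $c_L\leq 2$ reduces to the parallelogram law. An example with three observations shows that no universal constant below two is possible.
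\end{abstract}

\section{Introduction}
The guarantees available to a first-order method for a convex problem
$$ \min_{x\in\R^d} f(x) $$
depend on how far $f$ can rise above its linearizations. Devolder, Glineur, and Nesterov~\cite{DGN} and Nesterov~\cite{Nesterov} handled smooth, nonsmooth, and H\"older smooth objectives together by bounding this rise by a quadratic plus a tolerance. Zoll and Grimmer~\cite{ZG} made such bounds the definition of a function class. Given $L\colon[0,\infty)\to(0,\infty]$, they call a convex function $f$ \emph{$L(\cdot)$-inexactly smooth} when
\begin{equation}\label{eq:inexact}
 f(y)\leq f(x)+\inner{g}{y-x}+\frac{L(\delta)}{2}\|y-x\|^2+\delta
 \qquad \forall x,y\in\R^d,\ g\in\partial f(x),\ \delta\geq 0 .
\end{equation}

Worst-case behavior over a function class can be computed through the Performance Estimation Problems (PEPs) of~\cite{DT,THG}. Their accuracy rests on an interpolation theorem, which says when given points, values, and subgradients come from a member of the class. For constant $L$, Taylor, Hendrickx, and Glineur~\cite{THG} gave an exact answer. The main theorem of Zoll and Grimmer~\cite[Theorem 3.3]{ZG} treats general $L(\cdot)$ at the cost of a factor $c_L$, which lies in $[1,2]$ by~\cite[Theorem 3.2]{ZG}. Their proof builds a calculus for inexactly smooth functions and their conjugates.

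The same question has been studied as a Whitney extension problem for differentiable convex functions whose gradient has a concave modulus of continuity. Azagra, Le Gruyer, and Mudarra~\cite{ALM} solved it with a convex envelope, and Deck and Mudarra~\cite{DM} improved the constants using inequalities from~\cite{AM}. These results rely on the duality between uniform convexity and uniform smoothness. They do not cover nonsmooth classes, and their constants can exceed $c_L$.

\paragraph{Our Contributions.}
We keep the convex envelope, which is also the interpolant in~\cite{ZG}, and simplify its analysis.
\begin{itemize}
 \item \textbf{A Chord Form of Inexact Smoothness} Section~\ref{sec:prelim} rewrites~\eqref{eq:inexact} as an inequality among three function values, with no loss of constants in either direction.
 \item \textbf{A Short Proof of Interpolation} Section~\ref{sec:interp} proves both theorems of Zoll and Grimmer in full, as Theorems~\ref{thm:cL} and~\ref{thm:main}. The main tool is that the optimized error term in~\eqref{eq:inexact} is a concave function of $\|y-x\|^2$. Section~\ref{subsec:compare} compares the argument with earlier ones and attributes the ideas it borrows.
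 \item \textbf{The Universal Constant} As by-products, a factor of two suffices without structural assumptions on $L(\cdot)$ (Proposition~\ref{prop:two}), and no smaller universal factor does (Proposition~\ref{prop:sharp}).
\end{itemize}

\section{Preliminaries and a Chord Form of Inexact Smoothness}\label{sec:prelim}
We equip $\R^d$ with its Euclidean inner product and norm, and write $\partial f$ for the convex subdifferential. We take only textbook facts for granted~\cite{Rockafellar}: finite convex functions are continuous and have subgradients everywhere, suprema and partial minimization preserve convexity, and $s^2/v$ is jointly convex on $\R\times(0,\infty)$.

\medskip
\noindent{\bf Assumptions on $L(\delta)$:} As in~\cite{ZG}, we take $L$ to be nonincreasing, convex, and lower semicontinuous, with $L(\delta)<\infty$ for $\delta>0$ and with $1/L$ concave. Here $1/\infty=0$.

\medskip
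These assumptions give $L(0)=\lim_{\delta\downarrow0}L(\delta)$. The case $\delta=0$ of each inequality we consider is therefore vacuous or a limit of the cases $\delta>0$, so we work with $\delta>0$. For $v\geq0$ and $s\in\R$, put
$$
 \psi_L(v):=\inf_{\delta>0}\left\{\frac{L(\delta)}{2}v+\delta\right\},
 \qquad \theta_L(s):=\psi_L(s^2).
$$
For $c>0$, replacing $L(\cdot)$ by $cL(\cdot/c)$ multiplies this infimum by $c$. Hence a convex $f$ is $cL(\cdot/c)$-inexactly smooth exactly when
\begin{equation}\label{eq:upper}
 f(y)\leq f(x)+\inner{g}{y-x}+c\,\theta_L(\|y-x\|)
 \qquad \forall x,y\in\R^d,\ g\in\partial f(x).
\end{equation}

\begin{lemma}\label{lem:psi}
The function $\psi_L$ is finite, nonnegative, concave, and subadditive, with $\psi_L(0)=0<\psi_L(1)$. The function $\theta_L$ is convex.
\end{lemma}
\begin{proof}
As an infimum of nonnegative affine functions on $[0,\infty)$, $\psi_L$ is finite, nonnegative, and concave. It vanishes at zero, so concavity makes it subadditive. Splitting the infimum at $\delta=1$ gives $\psi_L(1)\geq\min\{L(1)/2,1\}$. Finally, $s^2/v$ is jointly convex and nonincreasing in $v$. Substituting the concave function $v=1/L(\delta)$ shows that $L(\delta)s^2/2+\delta$ is jointly convex, so its infimum over $\delta$ is convex.
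\end{proof}

The next lemma removes the subgradient from~\eqref{eq:upper}. Its error term has weight $t$, where the usual definition of uniform smoothness~\cite{AP} has $t(1-t)$.

\begin{lemma}\label{lem:chord}
A convex function $f\colon\R^d\to\R$ satisfies~\eqref{eq:upper} if and only if it satisfies the \emph{chord inequality}
\begin{equation}\label{eq:chord}
 (1-t)f(x)+tf(y)\leq f\big((1-t)x+ty\big)+tc\,\theta_L(\|y-x\|)
 \qquad \forall x,y\in\R^d,\ t\in(0,1).
\end{equation}
\end{lemma}
\begin{proof}
Given~\eqref{eq:upper}, choose $g\in\partial f(x)$. Adding $t$ times~\eqref{eq:upper} to the subgradient inequality $f(x)+t\inner{g}{y-x}\leq f((1-t)x+ty)$ gives~\eqref{eq:chord}.

Conversely, let $g\in\partial f(z)$ and $h\in\R^d$. Apply~\eqref{eq:chord} at $x=z-th$ and $y=z+(1-t)h$, for which $(1-t)x+ty=z$. Inserting $f(x)\geq f(z)-t\inner{g}{h}$ and dividing by $t$ leaves
$$ f\big(z+(1-t)h\big)\leq f(z)+(1-t)\inner{g}{h}+c\,\theta_L(\|h\|). $$
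Letting $t\downarrow0$ gives~\eqref{eq:upper}.
\end{proof}

\section{Inexactly Smooth Interpolation}\label{sec:interp}
We first state the results, and then prove the two theorems in Section~\ref{subsec:proofs}.

\begin{definition}
Let $\Hcal=\{(x_i,f_i,g_i)\}_{i\in\Ical}\subseteq\R^d\times\R\times\R^d$ be a nonempty, possibly infinite, family of observations. It is \emph{$L(\cdot)$-interpolable} if some convex, $L(\cdot)$-inexactly smooth $f$ has $f(x_i)=f_i$ and $g_i\in\partial f(x_i)$ for every $i\in\Ical$.
\end{definition}

The loss in interpolation is measured by a scalar quantity, the self-smoothness constant of~\cite{ZG}:
$$ c_L:=\inf\{c>0:\ \theta_L\colon\R\to\R\text{ is }cL(\cdot/c)\text{-inexactly smooth}\}. $$

\begin{theorem}[Zoll and Grimmer]\label{thm:cL}
Under the assumptions on $L(\cdot)$, one has $1\leq c_L\leq2$, and the infimum defining $c_L$ is attained.
\end{theorem}

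\begin{theorem}[Zoll and Grimmer]\label{thm:main}
Under the assumptions on $L(\cdot)$, every $L(\cdot)$-interpolable family $\Hcal$ satisfies
\begin{equation}\label{eq:cond}
 f_i-f_j-\inner{g_j}{x_i-x_j}-\frac{1}{2L(\delta)}\|g_i-g_j\|^2+\delta\geq0
 \qquad\forall i,j\in\Ical,\ \delta\geq0,
\end{equation}
and every family satisfying~\eqref{eq:cond} is $c_LL(\cdot/c_L)$-interpolable.
\end{theorem}

Two further statements describe the universal factor of two. Neither is used in proving the theorems, and their proofs are in Appendix~\ref{app:two}.

\begin{proposition}\label{prop:two}
Let $L\colon(0,\infty)\to(0,\infty)$ be arbitrary, and impose~\eqref{eq:inexact} and~\eqref{eq:cond} for $\delta>0$ only. Then every family satisfying~\eqref{eq:cond} is $2L(\cdot/2)$-interpolable.
\end{proposition}

\begin{proposition}\label{prop:sharp}
The function $L(\delta)=1+1/(2\delta)$ satisfies the assumptions. For this $L$ and each $c\in(0,2)$, there are three observations with $d=1$ that satisfy~\eqref{eq:cond} and are not $cL(\cdot/c)$-interpolable.
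\end{proposition}

Condition~\eqref{eq:cond} is exact for $L(\delta)=1$ by~\cite{THG} and for $L(\delta)=1/(2\delta)$ by~\cite[Theorem 3.5]{ZG}. Proposition~\ref{prop:sharp} shows that it loses the full factor of two for their sum.

\subsection{Proof of Interpolation Results}\label{subsec:proofs}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:cL}}]
By the parallelogram law and the concavity and subadditivity of $\psi_L$, any two vectors $x,h$ satisfy
\begin{equation}\label{eq:parallelogram}
 \theta_L(\|x+h\|)+\theta_L(\|x-h\|)
 \leq 2\psi_L(\|x\|^2+\|h\|^2)
 \leq 2\theta_L(\|x\|)+2\theta_L(\|h\|).
\end{equation}
For scalars $x,h$ and $g\in\partial\theta_L(x)$, subtracting $\theta_L(x-h)\geq\theta_L(x)-gh$ gives
$$\theta_L(x+h)\leq\theta_L(x)+gh+2\theta_L(h).$$
Thus $c_L\leq2$. The infimum is attained because~\eqref{eq:upper} is preserved as $c\downarrow c_L$. Taking $f=\theta_L$, $x=g=0$, and $y=1$ in~\eqref{eq:upper} gives $0<\theta_L(1)\leq c_L\theta_L(1)$, so $c_L\geq1$.
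\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
Each observation supplies a lower and an upper model,
$$ \ell_i(x):=f_i+\inner{g_i}{x-x_i},\qquad r_i(x):=\ell_i(x)+\theta_L(\|x-x_i\|). $$
Their differences are
$$ (r_i-\ell_j)(x_i+h)=\inf_{\delta>0}\left\{f_i-\ell_j(x_i)+\inner{g_i-g_j}{h}+\frac{L(\delta)}{2}\|h\|^2+\delta\right\}. $$
The minimum over $h$ of the quadratic in braces is the left side of~\eqref{eq:cond}. So~\eqref{eq:cond} is equivalent to
\begin{equation}\label{eq:order}
 \ell_j\leq r_i\qquad\forall i,j\in\Ical .
\end{equation}
An $L(\cdot)$-inexactly smooth interpolant $f$ has $\ell_j\leq f\leq r_i$, which proves necessity.

Now assume~\eqref{eq:order}. Let $r$ be the largest convex function lying below every $r_i$, that is, the supremum of all such functions. Then $\ell_i\leq r\leq r_i$, and both bounds equal $f_i$ at $x_i$. Hence $r$ is finite, $r(x_i)=f_i$, and $g_i\in\partial r(x_i)$. By Lemma~\ref{lem:chord}, it remains to prove the chord inequality for $r$ with $c=c_L$. The same lemma gives this inequality for $\theta_L$ on $\R$, and we transfer it in two steps.

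\emph{From $\theta_L$ to $r_i$.} Write $a=\|x\|$, $b=\|y\|$, and $w=\inner{x}{y}$. The chord inequality for $\theta_L(\|\cdot\|)$ reads
$$ (1-t)\theta_L(a)+t\theta_L(b)\leq
 \psi_L\big((1-t)^2a^2+t^2b^2+2t(1-t)w\big)+tc_L\,\psi_L\big(a^2+b^2-2w\big). $$
The right side is concave in $w\in[-ab,ab]$, so it suffices to check $w=\pm ab$. There it is the chord inequality for $\theta_L$ at the scalars $a$ and $\pm b$. Translating a function or adding an affine term does not affect~\eqref{eq:chord}, so every $r_i$ satisfies it.

\emph{From $r_i$ to $r$.} Fix $t\in(0,1)$ and $h\in\R^d$, and consider the convex function
$$ u(z):=(1-t)\,r(z-th)+t\,r\big(z+(1-t)h\big)-tc_L\,\theta_L(\|h\|). $$
For every $i$, the bound $r\leq r_i$ and the chord inequality for $r_i$ give $u\leq r_i$. By maximality, $u\leq r$. At $z=(1-t)x+ty$ and $h=y-x$, this is the chord inequality for $r$.
\end{proof}

The proof uses existence of subgradients only for the scalar function $\theta_L$, and continuity only along lines. It therefore holds without change in any real Hilbert space.

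\subsection{Comparison with Earlier Proofs}\label{subsec:compare}

\paragraph{The proof of Zoll and Grimmer.}
In~\cite{ZG}, the two theorems rest on five lemmas (2.4 and 2.6--2.9 there). The interpolant is written as $(\max_i r_i^*)^*$. Its smoothness is obtained by dualizing to inexact strong convexity, applying the subdifferential formula for a finite maximum, and dualizing back. The comparison $u\leq r$ replaces these steps and needs no finiteness. The idea of reducing to collinear points comes from their Lemma 2.7, where it requires a nonsmooth chain rule. In chord form, concavity of $\psi_L$ is enough.

Their bound $c_L\leq2$ uses uniqueness of the minimizing tolerance $\delta$, a formula for $\partial\theta_L$, a nonsmooth fundamental theorem of calculus, and a case analysis for ratios of subgradients. Inequality~\eqref{eq:parallelogram} replaces all four. For power functions, \eqref{eq:parallelogram} is a classical inequality of Clarkson~\cite{Clarkson}. For functions with a concave derivative on $[0,\infty)$, a constant of the same form as $c_L$, also with range $[1,2]$, appears in work of Pinelis~\cite{Pinelis} on martingale inequalities.

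\paragraph{The Whitney extension proofs.}
We owe the outline of our argument to this literature. The sandwich $\ell_i\leq r\leq r_i$ is used in~\cite{ALM}. Deck and Mudarra~\cite{DM} pass an inequality along chords to the envelope. Their Lemmas 3.1 and 3.5 are the counterparts, in the differentiable setting, of the reformulation~\eqref{eq:order} and of the limit in Lemma~\ref{lem:chord}. Comparing an envelope with an average of its own translates is also a known device; see the treatment of paraconvex envelopes in~\cite{AM}.

The difference lies in the inequality that is passed along. Theirs has weight $t(1-t)$. It is proved in~\cite[Lemmas 2.3 and 2.4]{AM} by taking a conjugate, citing a theorem on the uniform convexity of radial functions (stated in~\cite[Theorem 4.4]{ALM}), and citing the duality with uniform smoothness. With weight $t$, the scalar inequality is just the definition of $c_L$, and neither theorem is needed.

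The change of weight is also what preserves $c_L$. Suppose $\theta_L(s)$ is proportional to $|s|^{1+p}$, as for H\"older smooth functions. Testing $\theta_L$ at $x=-1$, $y=1$, $t=1/2$ shows that weight $t(1-t)$ forces $c\geq2^{1-p}$, which is the constant in~\cite[Theorem 1.4]{DM}. At $p=1/2$ this equals $\sqrt2$, whereas $c_L<1.307$ by the computation in~\cite[Section 3.1]{DM}.

\appendix
\section{Deferred Proofs on the Universal Constant}\label{app:two}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:two}}]
With only $\delta>0$ in play, the reformulations~\eqref{eq:upper} and~\eqref{eq:order}, inequality~\eqref{eq:parallelogram}, and the construction of the interpolant $r$ use no assumptions on $L$. Fix $h$. By~\eqref{eq:parallelogram} and $r\leq r_i$, the convex function
$$ z\mapsto \tfrac12r(z+h)+\tfrac12r(z-h)-\theta_L(\|h\|) $$
lies below every $r_i$, and hence below $r$. For $g\in\partial r(z)$, inserting $r(z-h)\geq r(z)-\inner{g}{h}$ gives $r(z+h)\leq r(z)+\inner{g}{h}+2\theta_L(\|h\|)$. This is~\eqref{eq:upper} with $c=2$.
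\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:sharp}}]
With $L(0)=\infty$, the function $L$ is convex, decreasing, and lower semicontinuous, and $1/L(\delta)=2\delta/(1+2\delta)$ is concave. Minimizing over $\delta$ gives $\theta_L(s)=|s|+s^2/2$.

Fix $t\in(0,1/2]$, set $a=t^2$, and take
$$ (x_0,f_0,g_0)=(0,0,0),\qquad
 (x_\pm,f_\pm,g_\pm)=\left(\pm1,\ 1+a-\tfrac{a^2}{2},\ \pm(1+a)\right). $$
The lower models are $\ell_0=0$ and $\ell_\pm(x)=\pm(1+a)x-a^2/2$. For $i\neq j$ we have $|g_i-g_j|\geq1$, so~\eqref{eq:order} becomes
$$ f_i-\ell_j(x_i)\geq\sup_{s\in\R}\{(g_j-g_i)s-\theta_L(s)\}=\tfrac12\big(|g_i-g_j|-1\big)^2 . $$
For $(i,j)=(0,\pm)$, $(\pm,0)$, and $(\pm,\mp)$, this reads, respectively,
$$ \frac{a^2}{2}\geq\frac{a^2}{2},\qquad
 1+a-\frac{a^2}{2}\geq\frac{a^2}{2},\qquad
 2+2a\geq\frac{(1+2a)^2}{2}. $$
All three hold since $0<a\leq1/4$. Thus the observations satisfy~\eqref{eq:cond}.

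Suppose $f$ is a $cL(\cdot/c)$-inexactly smooth interpolant. It is finite by~\eqref{eq:upper} at $x=0$. It also has $f(0)=0$ and $f(x)\geq(1+a)|x|-a^2/2\geq|x|$ whenever $|x|\geq a$. Apply~\eqref{eq:chord} at $x=-t^2$ and $y=t(1-t)$. Since $|x|,|y|\geq a$, $(1-t)x+ty=0$, and $y-x=t$, we obtain
$$ 2t^2(1-t)\leq tc\left(t+\frac{t^2}{2}\right),
 \qquad\text{that is,}\qquad c\geq\frac{4(1-t)}{2+t}. $$
For any fixed $c<2$, this fails once $t$ is small enough.
\end{proof}

\end{document}
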